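# How Many Random Projections Preserve the Correlation Dimension of a Manifold?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Grassberger–Procaccia dimension estimate of a closed $K$-dimensional manifold after a random projection to $\mathbb R^M$. Over a fixed range of scales, we prove that the estimate is preserved to relative accuracy $\delta$, with probability $1-\rho$, once $M$ is of order $K/\delta+L/(K\delta^2)+v+L$. Here $L=\ln(2/\rho)$ and $v$ is the logarithm of the normalized volume. The best earlier bound has order $(K+v+L)/\delta^2$. We also prove that the first three terms are necessary, so the new bound is optimal whenever $\rho\ge e^{-K/\delta}$ or $\delta\le K^{-1/2}$.

## 1 Background

Let $\mathcal M\subset\mathbb R^N$ be a smooth compact $K$-dimensional submanifold without boundary, not necessarily connected. Suppose it has volume $V$ and reach at least $\tau$, that is, condition number at most $1/\tau$. With $\omega_K$ the volume of the unit $K$-ball, put
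$$v=\ln\Big(1+\frac{V}{\omega_K\tau^K}\Big).$$
Uniform samples from $\mathcal M$ are observed through a random orthoprojector $\Phi:\mathbb R^N\to\mathbb R^M$. We ask how large $M$ must be for the Grassberger–Procaccia (GP) algorithm [2] to return nearly the same dimension as it does on the original samples.

Hegde, Wakin and Baraniuk [1, Theorem 2.1] gave the sufficient order $K\log(NV/\tau)\log(1/\rho)/(\beta\delta)^2$, where $\beta$ is the logarithmic width of the range of scales. Their argument treats the log-log plot as linear and uses [3] to preserve every distance to accuracy about $\beta\delta$. The embedding theorem of [3] has since been sharpened [4, 5, 6]. Using [6, Theorem 1.1] in its place gives
$$M\gtrsim\frac{K+v+\ln(2/\rho)}{\beta^2\delta^2},\tag{1}$$
which is the best bound we know of for this problem.

In the limit of vanishing scale, almost every projection to $M\ge K$ dimensions preserves the correlation dimension [7, 8], but this gives no error bound at a prescribed scale. Casey [9] shows that preserving most distances in a finite set is cheaper than preserving all of them. Grillet and Souto [10] analyze the GP estimate at finite scales without projection.

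In Section 2 we improve (1) by working with the pair counts themselves. Individual distances need only be preserved to constant accuracy. In Section 3 we prove lower bounds.

## 2 The GP algorithm

The GP algorithm computes the fraction of sample pairs within distance $r$ and regresses its logarithm on $\ln r$. As in [1], the data are an infinite sequence of independent uniform samples. Finite samples are treated at the end of this section. Put $\Psi=\sqrt{N/M}\,\Phi$. The fractions before and after projection converge almost surely to
$$Q(r)=\mathbb P_{x,y}(|x-y|\le r),\qquad Q_\Psi(r)=\mathbb P_{x,y}(|\Psi(x-y)|\le r),$$
where $x,y$ are independent and uniform on $\mathcal M$.

Let $\lambda$ be a probability measure on $[r_{\min},r_{\max}]\subset(0,\infty)$, and let $\beta>0$ be twice the standard deviation of $\ln r$ under $\lambda$. Let $\widehat K$ and $\widehat K_\Phi$ be the $\lambda$-weighted least-squares slopes of $\ln Q$ and $\ln Q_\Psi$ against $\ln r$. Equal weights on the two endpoints give the *endpoint estimate* analyzed in [1], with $\beta=\ln(r_{\max}/r_{\min})$.

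### 2.1 Result

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $r_{\max}\le\tau/2$, $0<\rho<1$ and $L=\ln(2/\rho)$. If $C(K+v+L)\le M<N$, then with probability exceeding $1-\rho$,*
$$|\widehat K_\Phi-\widehat K|\le\frac C\beta\left(\frac KM+\sqrt{\frac{L}{KM}}\right)\widehat K.\tag{2}$$
*In particular, for another absolute constant $C'$ and any $\delta>0$, the condition*
$$M\ge C'\left(\frac{K}{\beta\delta}+\frac{L}{K\beta^2\delta^2}+K+v+L\right)\tag{3}$$
*ensures, with the same probability, that*
$$(1-\delta)\widehat K\le\widehat K_\Phi\le(1+\delta)\widehat K.\tag{4}$$
*The same holds if $\Psi$ has independent $\mathcal N(0,1/M)$ entries.*

Compared with (1), the volume no longer multiplies any power of $1/\delta$, and the dimension multiplies only the first power. The coefficient of $1/\delta^2$ now decreases with $K$. For fixed $\beta,\rho$ and $\delta\to0$, the saving is a factor of order $K(K+v)$. Linearity of the log-log plot is not assumed.

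### 2.2 Proof

We first introduce polar coordinates on the set of short chords and show that $\Psi$ has small constant distortion. The main geometric step shows that the direction of a random chord is sub-Gaussian with variance $O(1/K)$. This makes $\ln Q_\Psi(r)$ insensitive to perturbations of $\Psi$, so it concentrates. We locate its center by averaging over $\Psi$ one pair at a time, as in the projection theorems of [7, 8].

In this section $c,C$ are positive absolute constants that may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm. We use the following known results.

**(a) Reach** [11, 12, 13]. Let $P_x$ be the projection onto $T_x\mathcal M$, let $P_x^\perp=I-P_x$, and let $\mathrm{II}$ be the second fundamental form. For $x,y\in\mathcal M$,
$$|P_x^\perp(y-x)|\le\frac{|y-x|^2}{2\tau},\qquad|\mathrm{II}(\xi,\eta)|\le\frac{|\xi||\eta|}{\tau},\qquad\|P_x-P_y\|\le\frac{|x-y|}\tau.$$
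Also, $\operatorname{vol}(\mathcal M\cap B(x,s))\ge\omega_K(s/2)^K$ for $s\le\tau/4$.

**(b) Concentration** [14, Chapter 5], [15, Chapter 5]. In either model, a function $f$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|f(\Psi)-\mathbb Ef(\Psi)|>t)\le Ce^{-cMt^2}$.

**(c) Matrix deviation** [15, Section 9.1]. For Gaussian $\Psi$ and a bounded symmetric set $U$ of Gaussian width $w(U)$, we have $\mathbb E\sup_{z\in U}\big||\Psi z|-|z|\big|\le Cw(U)/\sqrt M$.

**(d) The Bakry–Émery criterion** (see [16, Theorem 2.1]), combined with Herbst's argument. Take a probability density proportional to $e^{-W}$ on a compact connected manifold with convex boundary. If $\operatorname{Ric}+\operatorname{Hess}W\ge b>0$, then every 1-Lipschitz $f$ satisfies $\mathbb P(f-\mathbb Ef\ge t)\le e^{-bt^2/2}$.

Until Section 2.2.5 we consider a single radius $r\le\tau/2$, and we rescale so that $r=1$. Then (a) holds with $\tau=2$. Writing $H=\operatorname{tr}\mathrm{II}$, we obtain from (a) and the Gauss equation that
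$$|H|\le K/2,\qquad -K/2\le\operatorname{Ric}\le K/4.$$

#### 2.2.1 Polar coordinates for chords

Let $\Omega=\{(x,y)\in\mathcal M^2:|x-y|=1\}$, and let $\sigma$ be the conditional law of a uniform pair given $|x-y|=1$. This law is invariant under exchanging $x$ and $y$. The next lemma is a pointwise form of the classical monotonicity formula. Related growth bounds for $Q$ appear in [10].

**Lemma 1** *There is a diffeomorphism $(\omega,t)\mapsto(x,y_t)$ from $\Omega\times(-\infty,\ln\sqrt2]$ onto $\{0<|x-y|\le\sqrt2\}$, with $(x,y_0)=\omega$ and $|y_t-x|=e^t$. In these coordinates a uniform pair has law $A\,j(\omega,t)\,d\sigma\,dt$, where $A$ is a constant, $j(\omega,0)=1$, and*
$$K/3\le\partial_t\ln j\le2K.$$
*Moreover, $\partial_t\ln j\ge\frac78K-\frac2{15}$ for $t\le0$, and $\partial_t\ln j\le1.2Ke^{2t}$ for $t\ge0$.*

*Proof.* Fix $x$. Put $z=y-x$, $s=|z|$, $\hat z=P_yz/|P_yz|$ and $\vartheta=s^2/|P_yz|^2$. By (a), $1\le\vartheta\le(1-s^2/16)^{-1}$. Let $y_t$ follow the vector field $\vartheta P_yz$. Along this flow $\ln s$ increases at unit speed, and $\partial_t\ln j$ is the divergence of the field.

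The function $s^2/2$ has gradient $P_yz$ and Hessian $I+\langle z,\mathrm{II}\rangle$. Hence
$$\partial_t\ln j=2+\vartheta\big(K-2+\langle z,H-2\,\mathrm{II}(\hat z,\hat z)\rangle\big).$$
In an orthonormal basis $(e_i)$ containing $\hat z$, the vector $H-2\,\mathrm{II}(\hat z,\hat z)$ is a sum of $K$ terms $\pm\mathrm{II}(e_i,e_i)$. The inner product therefore has absolute value at most $Ks^2/8$, and
$$K(1-s^2/8)-2(\vartheta-1)\le\partial_t\ln j\le K\,\frac{1+s^2/8}{1-s^2/16}.$$
All the stated bounds follow for $s^2\le2$. ∎

Put $J(\omega,t)=\int_{-\infty}^tj(\omega,t')\,dt'$ and $k(s)=sQ'(s)/Q(s)$. Integrating Lemma 1 gives
$$K/3\le j/J\le2K,\qquad K/3\le k(s)\le2K\quad(s\le\sqrt2).\tag{5}$$

#### 2.2.2 Constant distortion

Let $S$ be the closure of the set of unit chord directions of $\mathcal M$. It is symmetric and contains all unit tangent vectors. Define
$$\Delta(\Psi)=\sup_{z\in S+S}\big||\Psi z|-|z|\big|,\qquad a_\Psi(u,u')=\langle\Psi u,\Psi u'\rangle-\langle u,u'\rangle.$$
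The function $\Delta$ is 2-Lipschitz. Call a matrix *good* if $\Delta\le1/30$. By polarization, a good matrix has $|a_\Psi|\le1/10$ on $S\times S$. The following lemma is essentially contained in [4, 5, 6].

**Lemma 2** *If $M\ge C(K+v)$, then $\mathbb P(\Delta>1/60)\le Ce^{-cM}$.*

*Proof.* For this proof only, rescale to $\tau=1$, and let $0<h<1/4$. By (a), $\mathcal M$ has an $h^2$-net with at most $e^v(4/h^2)^K$ points. The direction of a chord of length at least $h$ is within $Ch$ of the direction of a chord of the net. By (a), the direction of a shorter chord is within $Ch$ of a unit tangent vector at a net point. So $S$ has a $Ch$-net whose size has logarithm at most $2v+CK\ln(1/h)$. Dudley's integral gives $w(S+S)\le C\sqrt{K+v}$.

Put $\Delta_2=\sup_{z\in S+S}\big||\Psi z|^2-|z|^2\big|$, so that $\Delta^2\le\Delta_2\le\Delta(4+\Delta)$. In the Gaussian model, (b) and (c) give $\mathbb E\Delta_2\le C\sqrt{(K+v)/M}$. Let $\Pi$ be the projection onto the row space of a Gaussian $\Psi$. Rotation invariance gives $\mathbb E[\Psi^T\Psi\mid\Pi]=(N/M)\Pi$. Since $\Delta_2$ is convex in $\Psi^T\Psi$, Jensen's inequality gives the same bound for the orthoprojector. Thus $\mathbb E\Delta\le1/120$ in both models, and (b) completes the proof. ∎

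For a fixed vector $z$ we have $\mathbb E|\Psi z|^2=|z|^2$. So (b) and polarization show that, for fixed unit vectors $u,u'$,
$$\mathbb P(|a_\Psi(u,u')|>t)\le Ce^{-cMt^2}\quad(0<t\le1),\qquad\mathbb E\,a_\Psi(u,u)^2\le C/M.\tag{6}$$

Along the flow, write $z_t=y_t-x$, $u_t=e^{-t}z_t$ and $u=u(\omega)=u_0$. Then $u_t'=\sqrt\vartheta\,\hat z_t-u_t$. For good $\Psi$,
$$\frac d{dt}\ln|\Psi z_t|=\frac{1+\sqrt\vartheta\,a_\Psi(u_t,\hat z_t)}{1+a_\Psi(u_t,u_t)}\in[\tfrac12,2].\tag{7}$$
Each flow line therefore has a unique time $T=T(\omega)$ with $|\Psi z_T|=1$. No chord longer than $\sqrt2$ contributes to $Q_\Psi(1)$. Consequently
$$Q_\Psi(1)=A\,\mathbb E_\sigma J(\omega,T),\qquad|T|\le2|a_\Psi(u,u)|.\tag{8}$$

#### 2.2.3 The direction of a random chord

**Lemma 3** *For every $w\in\mathbb R^N$, $\ \mathbb E_\sigma e^{\langle w,u\rangle}\le e^{C|w|^2/K}$.*

Conditioning on one endpoint does not prove this, because the conditional mean of $u$ can have length of order one, as on a sphere. Instead we localize near the midpoint, which retains the symmetry between the endpoints. The idea of splitting a measure into uniformly log-concave pieces with Gaussian weights comes from Eldan's localization [17].

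*Proof.* Since $u$ is symmetric, it suffices to show that
$$\sigma(\langle w,u\rangle\ge s)\le Ce^{-cKs^2}\qquad(|w|=1,\ 0\le s\le1).\tag{9}$$
This is trivial for bounded $K$, so assume $K$ is large. Below, $o(1)$ denotes a quantity tending to zero as $K\to\infty$, uniformly in all other data.

*Step 1: a weight near the midpoint.* Let $x,y\in\mathcal M$ satisfy $|x-y|\le\sqrt2$. Put $p=(x+y)/2$ and $h=(x-y)/2$, so that $|h|^2\le1/2$. For $m\in\mathcal M$, write $z=m-p$. Applying (a) to $x-m$ and $y-m$ gives
$$|P_m^\perp z|,\ |P_m^\perp h|\le\tfrac14(|z|^2+|h|^2).\tag{10}$$
The right side is at most $3/16$ for $|z|\le s_*$, where $s_*=(3/4-|h|^2)^{1/2}\ge1/2$. At a point $m$ nearest to $p$, the vector $z$ is normal and $|z|\le|h|$, so (10) gives $|z|\le1/4$.

Let $U(s)=\operatorname{vol}\{m:|z|\le s\}$, which is thus positive for $s\ge0.48$. For $0.48\le s\le s_*$, the coarea formula and the divergence theorem give
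$$sU'(s)=\int_{|z|=s}\frac{s^2}{|P_mz|}\le\Big(1-\frac{(3/16)^2}{s^2}\Big)^{-1}\int_{|z|\le s}\big(K+\langle H,z\rangle\big)\,dm\le1.3K\,U(s).$$
Since $6(0.48)^2>1.38$, the function $e^{-3Ks^2}U(s)$ has logarithmic derivative at most $-cK$ on this interval.

Fix a smooth cutoff $0\le\chi\le1$ that equals 1 on $[0,0.49]$ and 0 on $[0.5,\infty)$. Define a smooth function on $\mathbb R^N$ by
$$Z(p)=\int_{\mathcal M}\chi(|m-p|)\,e^{-3K|m-p|^2}\,dm.$$
The growth estimate implies
$$\int_{0.49\le|z|\le s_*}e^{-3K|z|^2}\,dm\le Ce^{-cK}Z(p).\tag{11}$$
Let $\mathbb E_p$ denote expectation in $m$ for the density $\chi e^{-3K|z|^2}/Z(p)$. By (11), all terms below that involve derivatives of $\chi$ are $o(1)$, even after multiplication by a fixed power of $K$. In particular,
$$\nabla\ln Z=6K\,\mathbb E_pz+o(1),\qquad\nabla^2\ln Z=-6KI+36K^2\operatorname{Cov}_p(m)+o(1).\tag{12}$$

*Step 2: two moment estimates.* Integrating the divergence of the field $P_mh$ by parts gives
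$$6K\,\mathbb E_p\langle z,P_mh\rangle=\mathbb E_p\langle H,h\rangle+o(1).$$
By (10), it follows that $|\mathbb E_p\langle z,h\rangle|\le\frac1{64}+\frac9{256}+o(1)$. Since $|z|\le1/2$ on the support of $\chi$,
$$\mathbb E_p|m-x|^2,\ \mathbb E_p|m-y|^2\le b:=|h|^2+0.36.\tag{13}$$

Next let $f(m)=\langle g,m\rangle$ for a vector $g\in\mathbb R^N$. Let $\mathcal L$ be the Laplace–Beltrami operator minus $6K\langle P_mz,\nabla\rangle$. We have
$$\nabla f=P_mg,\qquad\|\operatorname{Hess}f\|_F^2\le\tfrac K4|P_m^\perp g|^2,\qquad\operatorname{Hess}(3K|z|^2)\le6K\big(1+\tfrac3{32}\big).$$
Together with $\operatorname{Ric}\le K/4$, the integrated Bochner formula gives
$$\mathbb E_p(\mathcal Lf)^2\le\tfrac{105}{16}K\,\mathbb E_p|P_mg|^2+\big(\tfrac K4+o(1)\big)|g|^2.$$
Also, $\mathbb E_p[(f-\mathbb E_pf)\mathcal Lf]=-\mathbb E_p|P_mg|^2$ up to a cutoff term. Expanding the inequality $\mathbb E_p\big(6K(f-\mathbb E_pf)+\mathcal Lf\big)^2\ge0$ now yields
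$$36K^2\operatorname{Var}_p\langle g,m\rangle\ge\tfrac{87}{16}K\,\mathbb E_p|P_mg|^2-\big(\tfrac K4+o(1)\big)|g|^2.\tag{14}$$

*Step 3: convexity on the space of pairs.* Choose a smooth convex function $\varphi$ with $\varphi(1/2)=0$, with $\varphi'=0.85K$ on $(-\infty,\frac12-\frac1K]$, and with $\varphi'=1.3K$ on $[\frac12,\infty)$. For $o\in\mathcal M$ define
$$D_o=\{(x,y):|x-o|^2+|y-o|^2\le1\},$$
$$W_o(x,y)=\varphi\big(\tfrac12|x-y|^2\big)+3K|o-p|^2+\ln Z(p).$$
By (a), the function defining $D_o$ has positive Hessian on $D_o$, and its only critical point there is $(o,o)$. So $D_o$ is connected and has smooth convex boundary. On it, $|x-y|\le\sqrt2$.

Take a unit tangent vector $(\xi,\eta)$ at $(x,y)\in D_o$, and write $\varphi'=\alpha K$ at that point. By (12),
$$\begin{aligned}\operatorname{Hess}W_o={}&\alpha K|\xi-\eta|^2+36K^2\operatorname{Var}_p\big\langle\tfrac{\xi+\eta}2,m\big\rangle\\&+\alpha K\langle x-y,\ \mathrm{II}_x(\xi,\xi)-\mathrm{II}_y(\eta,\eta)\rangle\\&+3K\langle\mathbb E_pm-o,\ \mathrm{II}_x(\xi,\xi)+\mathrm{II}_y(\eta,\eta)\rangle+o(1).\end{aligned}$$
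We bound the three lines in turn.

- Since $\alpha\le1.3<87/64$, (14) and the parallelogram law bound the first line below by $2\alpha K\,\mathbb E_p(|P_m\xi|^2+|P_m\eta|^2)-K/8-o(1)$. By (a) and (13), the expectation is at least $1-b/4$.
- By (a), the second line is at least $-\alpha K|h|^2/2$.
- By (a) and (13), $|P_x^\perp(\mathbb E_pm-o)|\le(b+1)/4$, and likewise at $y$. So the third line is at least $-\frac38K(b+1)-o(1)$.

Adding the bound $\operatorname{Ric}\ge-K/2$, we obtain
$$K^{-1}(\operatorname{Ric}+\operatorname{Hess}W_o)\ge\alpha(1.82-|h|^2)-1.135-0.375|h|^2-o(1).$$
If $|h|^2\le1/4$, then $\alpha\ge0.85$ and the right side is at least $0.105-o(1)$. If $1/4<|h|^2\le1/2$, then $\alpha=1.3$ and it is at least $0.39-o(1)$. Hence $\operatorname{Ric}+\operatorname{Hess}W_o\ge K/20$ on $D_o$.

Let $\nu_o$ have density $e^{-W_o}1_{D_o}$ with respect to the law of a uniform pair. This measure is invariant under exchanging $x$ and $y$, so the $\sqrt2$-Lipschitz function $\langle w,y-x\rangle$ has mean zero. By (d), the event $E_s=\{\langle w,y-x\rangle\ge s\}$ satisfies
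$$\nu_o(E_s)\le e^{-Ks^2/80}\,\nu_o(D_o)\qquad(s\ge0).\tag{15}$$

*Step 4: removing the localization.* Let $\nu$ have density $e^{-\varphi(|x-y|^2/2)}1_{\{|x-y|\le\sqrt2\}}$ with respect to the same law. The density of $\int_{\mathcal M}\nu_o\,do$ with respect to $\nu$ is
$$Z(p)^{-1}\int_{|z|^2+|h|^2\le1/2}e^{-3K|z|^2}\,dm.$$
It is at most 2 by (11), and it is at least 1 when $|x-y|\le1$. Integrating (15) over $o$ therefore gives
$$\nu(E_s\cap\{|x-y|\le1\})\le2e^{-Ks^2/80}\,\nu(\mathcal M^2).\tag{16}$$
The last two bounds of Lemma 1 and the choice of $\varphi$ give $j(\omega,t)\,e^{-\varphi(e^{2t}/2)}\le Ce^{-cK|t|}$. Hence $\nu(\mathcal M^2)\le CA/K$.

For $-1/K\le t\le0$ we have $je^{-\varphi}\ge e^{-2}$ and $|z_t-u|\le2/K$. So the left side of (16) is at least $e^{-2}(A/K)\,\sigma(\langle w,u\rangle\ge s+2/K)$. This proves (9). ∎

#### 2.2.4 Pair counts at one radius

Put
$$F(\Psi)=\ln\frac{Q_\Psi(1)}{Q(1)},\qquad\kappa=\frac1{\sqrt K}+\frac KM.$$

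**Lemma 4** *Let $M\ge C(K+v)$. There are an absolute constant $\epsilon_0>0$ and a set $\mathcal A$ of matrices, of probability at least $3/4$, with the following property. If $\Psi_0\in\mathcal A$ and $\|R\|_F=\epsilon\le\epsilon_0$, then $\Psi_0+R$ is good and*
$$|F(\Psi_0+R)-F(\Psi_0)|\le CK\kappa\epsilon.$$

*Proof.* Let $\mathcal A$ consist of the matrices $\Psi_0$ for which, writing $a_0=a_{\Psi_0}$,
$$\Delta(\Psi_0)\le\tfrac1{60},\qquad\mathbb E_\sigma e^{cMa_0(u,u)^2}\le C,\qquad\mathbb E_{\sigma\otimes\sigma}e^{cMa_0(u,u')^2}\le C.$$
The first condition forces $|a_0|\le1$ on $S\times S$. So Lemma 2, (6) and Markov's inequality give $\mathbb P(\mathcal A)\ge3/4$ for suitable constants. If $\epsilon_0\le1/120$, every matrix on the segment from $\Psi_0$ to $\Psi_0+R$ is good.

*Estimates under a change of measure.* Let $\pi$ be a probability measure on $\Omega$ with finite relative entropy $D$ with respect to $\sigma$, and put $d=\kappa+D/K$. We use the entropy inequality $\mathbb E_\pi f\le D+\ln\mathbb E_\sigma e^f$. With the definition of $\mathcal A$, it gives
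$$\mathbb E_\pi a_0(u,u)^2+\mathbb E_{\pi\otimes\pi}a_0(u,u')^2\le C(1+D)/M\le C\kappa d.\tag{17}$$

Let $\Sigma=\mathbb E_\pi uu^T$ and $q=\|\Sigma\|_F$. Then $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le q$. Take $t=cK/q$ with $c$ small, and let $g$ be a standard Gaussian vector. By Lemma 3,
$$\mathbb E_\sigma e^{t\,u^T\Sigma u}=\mathbb E_g\mathbb E_\sigma e^{\sqrt{2t}\langle\Sigma^{1/2}g,u\rangle}\le\mathbb E_ge^{Ct\,g^T\Sigma g/K}\le e^{C't/K}.$$
Since $q^2=\mathbb E_\pi u^T\Sigma u$, the entropy inequality gives $q^2\le C(Dq+1)/K$. Thus $q\le Cd$, and
$$\mathbb E_\pi|Ru|^2\le Cd\epsilon^2.\tag{18}$$
Write $\mathbb E_\pi|\langle\Psi_0u,Ru\rangle|$ as the Frobenius inner product of $R$ with $\mathbb E_\pi[\pm\Psi_0uu^T]$, where the sign depends on $u$. We have $q^2=\mathbb E_{\pi\otimes\pi}\langle u,u'\rangle^2$. So Cauchy–Schwarz and (17) give
$$\mathbb E_\pi|\langle\Psi_0u,Ru\rangle|\le\epsilon\Big(\mathbb E_{\pi\otimes\pi}\big|\langle\Psi_0u,\Psi_0u'\rangle\langle u,u'\rangle\big|\Big)^{1/2}\le Cd\epsilon.\tag{19}$$
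For $\Psi=\Psi_0+sR$ with $0\le s\le1$, it follows from (8) and (17)–(19) that
$$\mathbb E_\pi|T|\le C(\sqrt{\kappa d}+\epsilon d).\tag{20}$$
Taking $\pi=\sigma$ gives $\mathbb E_\sigma|T|\le C\kappa$.

*The derivative along the segment.* Now take $d\pi$ proportional to $j(\omega,T)\,d\sigma$. Since $|\ln j(\omega,T)|\le2K|T|$, Jensen's inequality gives
$$D=\mathbb E_\pi\ln j(\omega,T)-\ln\mathbb E_\sigma j(\omega,T)\le2K(\mathbb E_\pi|T|+\mathbb E_\sigma|T|).$$
By (20), $d\le C(\kappa+\sqrt{\kappa d}+\epsilon d)$. If $\epsilon_0$ is small enough, this forces $d\le C\kappa$.

Differentiating $|\Psi z_T|=1$ in $s$ and using (7) gives $|\partial_sT|\le C|\langle\Psi u_T,Ru_T\rangle|$. The vectors $u_t'$, $\Psi u_t$ and $\Psi u_t'$ have bounded length, so
$$|\partial_sT|\le C\big(|\langle\Psi_0u,Ru\rangle|+|Ru|^2+\epsilon|T|\big).$$
By (5), (8) and (18)–(20), $|\partial_sF|\le2K\,\mathbb E_\pi|\partial_sT|\le CK\kappa\epsilon$. Integrating over $s$ proves the lemma. ∎

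For a unit vector $u$, let $\zeta(u)$ be $-\ln|\Psi u|$ clipped to the interval $[-\frac1{10},\frac1{10}]$. Its law does not depend on $u$. Define
$$B=\ln\frac{\mathbb E\,Q(e^\zeta)}{Q(1)},\qquad\theta=\frac{K\kappa}{\sqrt M}=\sqrt{\frac KM}+\frac{K^2}{M^{3/2}}.$$

**Lemma 5** *Let $M\ge C(K+v)$. Then $|B|\le CK^2/M$, and for $1\le s\le c\sqrt M$,*
$$\mathbb P\big(|F-B|>C(\theta s+K^4/M^3)\big)\le Ce^{-cs^2}.$$

*Proof.* We have $\zeta=-\frac12a_\Psi(u,u)+O(a_\Psi(u,u)^2)$. So (6) shows that $|\mathbb E\zeta|\le C/M$ and that $\sqrt M\zeta$ is sub-Gaussian.

Let $\ell(t)=Q(e^t)/Q(1)$. By Lemma 1 and (5), $0\le\ell'(0)\le2K$ and $0\le\ell''(t)\le4K^2e^{2K|t|}$. Jensen's inequality and Taylor's formula give
$$e^{-CK/M}\le\mathbb E\ell(\zeta)\le1+\frac{CK}M+2K^2\,\mathbb E\big[\zeta^2e^{2K|\zeta|}\big]\le1+\frac{CK^2}Me^{CK^2/M}.$$
This proves the bound on $B$.

Let $\mu$ be a median of $F$. Each of the sets $\mathcal A\cap\{F\le\mu\}$ and $\mathcal A\cap\{F\ge\mu\}$ has probability at least $1/4$. Let $Y$ be $\sqrt M$ times the larger of the Frobenius distances from $\Psi$ to these two sets. By (b), $\mathbb P(Y>s)\le Ce^{-cs^2}$. On the event $\mathcal E=\{Y<\epsilon_0\sqrt M\}$, Lemma 4 shows that $\Psi$ is good and $|F-\mu|\le C\theta Y$. It follows that
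$$\big|\ln\mathbb E[e^F\mid\mathcal E]-\mu\big|\le C(\theta+\theta^2).$$

Now consider the random variable
$$Q(1)^{-1}\,\mathbb P_{x,y}\Big(|x-y|\le\exp\zeta\big(\tfrac{x-y}{|x-y|}\big)\Big).$$
It has mean $e^B$, it equals $e^F$ on $\mathcal E$, and by (5) it always lies in $[e^{-K/5},e^{K/5}]$. Since $\mathbb P(\mathcal E^c)\le Ce^{-cM}$,
$$\big|\ln\mathbb E[e^F\mid\mathcal E]-B\big|\le Ce^{K-cM}\le C\theta.$$
Thus $|F-B|\le C(\theta Y+\theta+\theta^2)$ on $\mathcal E$. The lemma follows because $\theta^2\le2\theta+2K^4/M^3$. ∎

#### 2.2.5 Bound on the number of projections

We return to the original scale and write $F_r,B_r$ for the quantities above at radius $r$. A least-squares slope is a weighted average of difference quotients, so (5) gives $K/3\le\widehat K\le2K$. By Cauchy–Schwarz,
$$|\widehat K_\Phi-\widehat K|\le\frac2\beta\Big(\int F_r^2\,d\lambda\Big)^{1/2}.\tag{21}$$

By Lemma 5, there are absolute constants $c_0,C_0$ such that the variables
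$$Y_r=\min\Big\{c_0\sqrt M,\ \sqrt{M/K}\,\big(|F_r|/C_0-K^2/M\big)_+\Big\}$$
satisfy $\mathbb Ee^{cY_r^2}\le C$ for every $r$. By Markov's inequality and Lemma 2, with probability exceeding $1-\rho$ the matrix $\Psi$ is good and $\int e^{cY_r^2}d\lambda\le2C/\rho$.

On this event, Jensen's inequality gives $\int Y_r^2\,d\lambda\le CL$. Since $M\ge CL$, the radii with $Y_r=c_0\sqrt M$ have $\lambda$-measure at most $e^{-cM}$. At those radii we use the bound $|F_r|\le K/5$, which holds because $\Psi$ is good. Hence
$$\Big(\int F_r^2\,d\lambda\Big)^{1/2}\le C\Big(\frac{K^2}M+\sqrt{\frac{KL}M}\Big).$$
Together with (21) and $\widehat K\ge K/3$, this proves (2), and with it Theorem 2.1. ∎

*Finite samples.* Suppose $\lambda$ is supported on $n_0$ radii, and the sample is independent of $\Psi$ and has size
$$n\ge\frac{Ce^{K/5}M\ln(2n_0/\rho)}{K\,Q(r_{\min})}.$$
For good $\Psi$ we have $Q_\Psi(r)\ge e^{-K/5}Q(r_{\min})$ at each of these radii. Pair frequencies obey the Chernoff bounds for $\lfloor n/2\rfloor$ independent trials [18, Section 5]. So, outside a further event of probability $\rho$, all their logarithms are within $\sqrt{K/M}$ of their limits. The two empirical estimates then differ by at most a constant times the right side of (2).

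## 3 Lower bounds

The projected estimate can fail in three ways. Distant parts of the manifold may overlap, the overall scale of the projection fluctuates, and curvature produces a bias. Each of these accounts for one term of (3).

### 3.1 Result

**Theorem 3.1** *Fix $0<r_{\min}<r_{\max}\le\tau/2$ and use the endpoint estimate. There is $c_*>0$, depending only on $r_{\min}/\tau$ and $r_{\max}/\tau$, with the following property. Let $K\ge1$, $0<\delta,\rho<c_*$, $L=\ln(2/\rho)$ and $v_0\ge K/c_*$. Suppose*
$$1\le M\le c_*\left(\frac K\delta+\frac L{K\delta^2}+v_0\right).\tag{22}$$
*Then for all sufficiently large $N$ there is a closed $K$-dimensional manifold in $\mathbb R^N$, with reach $\tau$ and $v\le v_0$, for which (4) fails with probability greater than $\rho$.*

For a fixed range of scales, (3) and (22) differ only in the constant and the additive term $L$. That term is absorbed by the others if $\rho\ge e^{-K/\delta}$ or $\delta\le K^{-1/2}$. The examples for the first two terms of (22) are connected. The example for the volume term is a disjoint union of spheres.

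### 3.2 Proof

Set $\tau=1$. Constants may now depend on $r_{\min}$ and $r_{\max}$. Each example lies in a coordinate subspace that does not depend on $N$. As $N\to\infty$, the restriction of $\sqrt{N/M}\,\Phi$ to that subspace converges in total variation to a Gaussian matrix [19]. So it suffices to treat Gaussian $\Psi$. We take the three mechanisms in turn and then combine them.

#### 3.2.1 Overlap

**Lemma 6** *There is $c_1>0$ such that, if $\delta\le c_1$ and $K,M\le c_1v_0$, then (4) fails with probability at least $1/2$ for some manifold with reach 1 and $v\le v_0$.*

*Proof.* Take $n=\lfloor e^{v_0/2}\rfloor$ unit $K$-spheres in mutually orthogonal subspaces. Translate each by $(d^2/2-1)^{1/2}$ along its own additional orthogonal direction, where $d\in\{2,4\}$. Points on different spheres are then at distance exactly $d$. The union has reach 1 and volume at most $2n(K+1)\omega_K$, so $v\le v_0$. The value of $\widehat K$ does not depend on $d$.

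Let $G(s)=\mathbb P(\chi_M^2\le Ms^2)$. The variable $Q_\Psi(r)$ is an average of $n^2$ variables in $[0,1]$, one for each ordered pair of spheres. The off-diagonal ones have mean $G(r/d)$, and those with disjoint indices are independent. By Chebyshev's inequality, with probability at least $1/2$ we have $Q_\Psi(r)=G(r/d)+O(n^{-1/2})$ at both endpoints.

The function $G(s)$ is proportional to $s^M\int_0^1t^{M-1}e^{-Ms^2t^2/2}\,dt$. Hence $G(r/d)\ge(r/d)^MG(1)\ge e^{-v_0/8}$ for small $c_1$. So on the event above, $\widehat K_\Phi=K_d+O(e^{-v_0/8})$, where $K_d$ is the average over $\ln r$ of $k_G(r/d)$, and $k_G(s)=sG'(s)/G(s)$.

We have
$$\frac1{k_G(s)}=\int_0^1t^{M-1}e^{Ms^2(1-t^2)/2}\,dt.$$
This gives $M(1-s^2)\le k_G(s)\le M$ and $\partial(1/k_G)/\partial(s^2)\ge1/(M+2)$. Therefore $K_2+cM\le K_4\le M$.

If $M\le K/6$, both $K_2$ and $K_4$ lie at least $K/6$ below $\widehat K$. Otherwise they differ from each other by at least $cK$. In either case one choice of $d$ has $|K_d-\widehat K|\ge cK$. For small $c_1$, (4) then fails on the event above. ∎

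#### 3.2.2 Fluctuation of scale

Let $\mathcal M_K$ be the unit sphere $S^K$ if $K\ne2$, and let $\mathcal M_2=S^1\times S^1\subset\mathbb R^4$. These manifolds have reach 1 and $v\le2K$.

On the sphere, the chord length has density proportional to $s^{K-1}(1-s^2/4)^{(K-2)/2}$. Thus
$$\frac1{k(r)}=\int_0^1t^{K-1}\big(1+\alpha(1-t^2)\big)^{(K-2)/2}\,dt,\qquad\alpha=\frac{r^2}{4-r^2}.$$
Let $K\ge3$ and $r\le3/5$. Using $1\le1+\alpha(1-t^2)\le t^{-2\alpha}$, we see that the derivative of this integral in $\alpha$ lies between $c/K$ and $C/K$. By (5),
$$cK\le-\,dk/d\alpha\le CK.\tag{23}$$

For $K=1$ the same formula shows that $k$ is strictly increasing. On the torus, the two coordinate chord lengths are independent, with density proportional to $(1-s^2/4)^{-1/2}$. So $Q(r)/r^2$ is a nonconstant power series in $r^2$ with positive coefficients, and again $k$ is strictly increasing. For every $K$, therefore,
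$$|k(r_{\min})-k(r_{\max})|\ge cK.\tag{24}$$

**Lemma 7** *If $M\ge CK$ and $\delta\le c$, then (4) fails on $\mathcal M_K$ with probability at least $c\,e^{-CMK\delta^2}$.*

*Proof.* Restrict $\Psi$ to the span of $\mathcal M_K$, whose dimension $n$ satisfies $K<n\le2K$. Suppose first that all its singular values are $1+O(\eta)$, with $\eta$ small. Then $T=O(\eta)$, and (7) and (8) give
$$k_\Psi(r):=\frac{rQ_\Psi'(r)}{Q_\Psi(r)}=(1+O(\eta))\,\frac{\mathbb E_\sigma j(\omega,T)}{\mathbb E_\sigma J(\omega,T)}=(1+O(\eta))\,k(r).\tag{25}$$
For $K\le2$, the last step follows from Lemma 1 and (5). For $K\ge3$, symmetry makes $j$ independent of $\omega$. Hence $j/J=k(re^T)$, and the last step follows from (23).

Write $\Psi=e^s\Theta$ with $\|\Theta\|_F^2=n$. Then $s$ is independent of $\Theta$, and $Mn\,e^{2s}$ has law $\chi^2_{Mn}$. By Stirling's formula, the density of $s$ on $[-1,1]$ is at least $c\sqrt{Mn}\,e^{-CMns^2}$.

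Fix a small constant $\eta$. If $M\ge CK$, then with probability at least $1/2$ all singular values of $\Theta$ are within $\eta$ of 1. Fix such a $\Theta$. By (24) and (25),
$$\beta\,\partial_s\widehat K_\Phi=k_\Psi(r_{\min})-k_\Psi(r_{\max})$$
has constant sign and absolute value at least $cK$ for $|s|\le\eta$. So the values $s\in[-\eta,\eta]$ that satisfy (4) lie in an interval of length at most $C\delta$. This interval misses one of $[C\delta,\eta]$ and $[-\eta,-C\delta]$. Integrating the density of $s$ over the missed interval proves the lemma. ∎

#### 3.2.3 Bias

**Lemma 8** *There are $C_2,c_2>0$ such that, if $C_2K\le M\le c_2K^3$, then $\widehat K-\widehat K_\Phi\ge cK^2/M$ on $S^K$ with probability at least $1/2$.*

*Proof.* By choosing $C_2$ and $c_2$ we can make $M/K$, $K^3/M$, and hence $K$, as large as we wish. The notation $o(1)$ refers to this limit.

For a unit vector $u$ and $t$ of order $K$, Stirling's series gives
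$$\ln\mathbb E|\Psi u|^{-t}=\ln\frac{(M/2)^{t/2}\,\Gamma((M-t)/2)}{\Gamma(M/2)}=(1+o(1))\frac{t^2}{4M}.$$
By (6) and Cauchy–Schwarz, clipping changes this expectation by $O(e^{-cM})$. So $\ln\mathbb Ee^{t\zeta}$ has the same asymptotics.

By (23), $B_r=\ln\mathbb E\exp\big(k(r)\zeta+O(K\zeta^2)\big)$. For each fixed $b$ we also have $\ln\mathbb Ee^{bK\zeta^2}=O_b(K/M)$. For each fixed $p>1$, Hölder's inequality therefore gives
$$p\ln\mathbb Ee^{k(r)\zeta/p}-O_p(K/M)\le B_r\le p^{-1}\ln\mathbb Ee^{pk(r)\zeta}+O_p(K/M).$$
Since $p$ may be arbitrarily close to 1,
$$B_r=(1+o(1))\,\frac{k(r)^2}{4M}.$$
By (5) and (23), $B_{r_{\min}}-B_{r_{\max}}\ge cK^2/M$.

Apply Lemma 5 at both endpoints, with $s$ a large constant. With probability at least $1/2$, both errors $|F_r-B_r|$ are at most
$$C\Big(\theta+\frac{K^4}{M^3}\Big)=\frac{CK^2}M\Big(\sqrt{\frac M{K^3}}+\frac1{\sqrt M}+\frac{K^2}{M^2}\Big)=o(1)\,\frac{K^2}M.$$
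The lemma follows because $\beta(\widehat K-\widehat K_\Phi)=F_{r_{\min}}-F_{r_{\max}}$. ∎

#### 3.2.4 Combining the examples

Take $c_*$ sufficiently small. If $M\le c_1v_0$, Lemma 6 applies. Otherwise $M>c_1K/c_*$, so $M/K$ is large enough for Lemmas 7 and 8. By (22), one of the following then holds.

- $M\le3c_*L/(K\delta^2)$. Lemma 7 gives failure probability at least $c\sqrt\rho>\rho$.
- $M\le3c_*K/\delta$ and $M\le c_2K^3$. Lemma 8 gives an error larger than $2K\delta\ge\delta\widehat K$ with probability at least $1/2$.
- $M\le3c_*K/\delta$ and $M>c_2K^3$. Then $MK\delta^2\le9c_*^2K^3/M\le9c_*^2/c_2$. Lemma 7 gives a constant failure probability, which exceeds $\rho$.

This proves Theorem 3.1. ∎

## 4 Conclusion

Once $M$ exceeds a constant multiple of $K+v+L$, a random projection changes the GP estimate by a relative amount of order at most $\beta^{-1}\big(K/M+\sqrt{L/(KM)}\big)$. For a fixed range of scales, and under the hypotheses of Theorem 3.1, the worst-case number of projections has order
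$$\frac K\delta+\frac{\ln(2/\rho)}{K\delta^2}+v,$$
provided $\rho\ge e^{-K/\delta}$ or $\delta\le K^{-1/2}$. We have not determined whether the additive term $\ln(2/\rho)$ in (3) is needed outside this range.
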